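# A NEARLY OPTIMAL BUNDLE METHOD FOR SUMS OF MANY LOW-DIMENSIONAL LIPSCHITZ CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a known convex coupling term, with domain in a product of unit balls, plus a weighted average of $k$ black-box 1-Lipschitz convex functions of $r$ variables each. One oracle call returns the value and a subgradient of every component, at points that need not satisfy the coupling constraints. Only calls are counted. For every fixed $r\ge2$, we prove that the number of calls needed for accuracy $\varepsilon$, in the worst case over $k$ and the coupling, is $\varepsilon^{-(1/2-1/r)}$ up to logarithmic factors. It is therefore polylogarithmic exactly when the components have at most two variables. The upper bound is attained by a deterministic disaggregated bundle method with an entropic stabilizing term. A simpler variant needs $O((r\ln(2/\varepsilon))^{7/2}\varepsilon^{-1/2})$ calls for all $r$. The lower bound holds for randomized algorithms, even if they can compute exact proximal points of the components.

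**Key words.** nondifferentiable optimization, bundle methods, decomposition, oracle complexity

**AMS subject classifications.** 90C25, 90C06, 68Q25

**Introduction.** The subject of this paper is the *decomposable problem*

$$(\Pi)\qquad \inf_x\Big\{f(x)=f_0(x)+\sum_{h=1}^k\pi_hf_h(x_h):\ x=(x_1,\dots,x_k)\in(\mathbb R^r)^k\Big\},\tag{0.1}$$

where $\pi_h>0$ and $\sum_h\pi_h=1$. The *coupling term* $f_0$ is a known closed proper convex function, and $\|x_h\|\le1$ for all $h$ on its domain. It may contain any number of constraints. The *components* $f_h:\mathbb R^r\to\mathbb R$ are convex, 1-Lipschitz and unknown. A *call* to the oracle submits arbitrary points $y_1,\dots,y_k\in\mathbb R^r$ and returns $f_h(y_h)$ and one element of $\partial f_h(y_h)$ for every *block* $h$. A call is thus one round of a decomposition method, in which all the subproblems are solved in parallel. We place no limit on the computation between calls.

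Bundle methods for such problems usually keep a separate cutting plane model of each component. Frangioni [Fr02, section 8.2] proved that these *disaggregated* methods converge for a wide class of stabilizing terms. He also suggested that nonquadratic terms, exponential ones among them, might converge faster [Fr02, section 10]. This leaves two questions: how much can be gained by disaggregation, and which stabilization achieves the gain?

We answer both for bounds that are independent of $k$. The known bounds of this kind are $O(\varepsilon^{-2})$ for bundle methods and, with more work on each block, about $r\varepsilon^{-1}$ for proximal splitting (cf. section 9). We show that

$$O\big((r\ln(2/\varepsilon))^{7/2}\,\varepsilon^{-1/2}\big)\tag{0.2}$$

calls suffice for finding an $\varepsilon$-optimal point and certifying it. For fixed $r\ge2$, the bound improves to

$$O_r\big(\varepsilon^{-(1/2-1/r)}\ln^4(2/\varepsilon)\big).\tag{0.3}$$

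We also show that, for $r\ge3$ and suitable $k$ and $f_0$, every algorithm needs $\Omega_r(\varepsilon^{-(1/2-1/r)})$ calls. The exact exponent of $1/\varepsilon$ is therefore $0$, $1/6$, $1/4$, $3/10,\dots$ for $r=2,3,4,5,\dots$.

The square root in (0.2) has the following origin. The current point is kept well inside the epigraph of each component, so each block can absorb small errors of its model at no cost. After $T$ null steps the averaged error of a block has order $1/T$, and only a fraction of order $1/T$ of the blocks cannot absorb it. The total loss then has order $1/T^2$.

The paper is organized as follows. Section 1 describes the primal-dual information maintained by the algorithm, section 2 the stabilizing term, and section 3 a rule for enriching the bundles. The algorithm is stated in section 4. Its null steps are analyzed in section 5 and its serious steps in section 6, where (0.2) and (0.3) are proved. Section 7 contains the lower bound. Extensions, comparisons with earlier work, and conclusions occupy sections 8 to 10.

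We use the following notation. The scalar product is $zy$, the Euclidean norm is $\|\cdot\|$, and $B$ is the Euclidean unit ball of the space at hand. We write $\operatorname{av}w_h=\sum_h\pi_hw_h$, and the *weight* of a set of blocks is the sum of their $\pi_h$. The symbol $\mathbf 1[\cdot]$ is 1 if its argument is true and 0 otherwise, and $v(\Pi)$ is the optimal value of (0.1). A *body* is a compact convex set with nonempty interior. Constants in $O_r$ and $\Omega_r$ depend only on $r$. We fix $\varepsilon\in(0,1]$ and set

$$d=r+1,\quad \kappa=\frac1{100},\quad s=\frac{\kappa\varepsilon}2,\quad L=3d\ln\frac{1200}\varepsilon,\quad \sigma=\frac\kappa L,\quad \theta=\frac\sigma{16}.$$

## 1. Epigraphs and certificates

After one call at the origin, we may assume that $f_h(0)=0$ for all $h\ge1$.

**1.1. The order associated with a block.** A *point* is a pair $p=(y,v)\in\mathbb R^r\times\mathbb R=\mathbb R^d$, which we identify with $(y,v,1)\in\mathbb R^{d+1}$. Affine functions of $p$ then become linear, and arbitrary linear combinations of points make sense. Let $e=(0,1,0)$ be the vertical direction.

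For a given block $h$, write $w\succeq w'$ if $w-w'$ lies in the closed convex cone generated by the points of $\operatorname{epi}f_h$. A point $p$ satisfies $p\succeq0$ if and only if $p\in\operatorname{epi}f_h$. Also, $(y,v,0)\succeq0$ whenever $v\ge\|y\|$.

Let $Q^0=\{(y,v):\|y\|\le2,\ |v|\le4\}$. For $q,q'\in Q^0$, the Lipschitz property gives

$$q+6e\succeq0,\qquad q-q'\preceq12e,\tag{1.1}$$

$$p+8e\pm q\succeq0\quad\text{for every point }p=(y,v)\succeq0\text{ with }\|y\|\le1.\tag{1.2}$$

An evaluation of $f_h$ at $y'$ with subgradient $z$ yields the *cut* $v\ge f_h(y')+z(y-y')$. We denote by $Q_h$ the set of points of $Q^0$ that satisfy all the cuts obtained so far for block $h$. It is a body containing $Q^0\cap\operatorname{epi}f_h$. For $p=(p_1,\dots,p_k)$ with $p_h=(x_h,v_h)$, let

$$F(p)=f_0(x)+\operatorname{av}v_h.$$

**1.2. States.** The algorithm maintains a current point together with a dual solution.

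DEFINITION 1.1. *A* state of level $G>0$ *consists of the sets $Q_h$, points $\bar p_h=(\bar x_h,\bar v_h)$, affine functions $\ell_h(y,v)=v-z_hy+\mathrm{const}$, and a number $\underline f$ such that, with $\mu=\kappa\sigma^2G$,*

- (C1) *$\bar p_h\succeq0$ for all $h$, and $F(\bar p)\le\underline f+G$;*
- (C2) *$F(q)\ge\underline f+\operatorname{av}\ell_h(q_h)$ for all $q\in(\mathbb R^d)^k$;*
- (C3) *$\ell_h\ge0$ on $Q_h$ for all $h$;*
- (C4) *$\ell_h(q)\bar p_h\pm\mu q\succeq0$ for all $h$ and all $q\in Q_h$.*

Conditions (C1)–(C3) certify that

$$\underline f\le v(\Pi)\le f(\bar x)\le\underline f+G.\tag{1.3}$$

Condition (C4) is a centrality condition. It says that $\bar p_h$ has room to move, inside the true epigraph, toward and away from each point that the dual solution regards as cheap. All four conditions are preserved when cuts are added.

There is a state of level 14. Take $\bar x\in\arg\min f_0$, $\bar v_h=9$, $\ell_h(y,v)=v+5$ and $\underline f=f_0(\bar x)-5$. Then (C4) follows from (1.2), since $\ell_h\ge1\ge\mu$ on $Q^0$.

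Given a state, define

$$p_h^\circ=(\bar x_h,f_h(\bar x_h))\in Q_h,\qquad c_h=\ell_h(\bar p_h)+G,\qquad a_h=\ell_h+c_h.$$

We have $0\le\ell_h(p_h^\circ)\le\ell_h(\bar p_h)$. By (C1) and (C2), $\operatorname{av}\ell_h(\bar p_h)\le G$, and so

$$\operatorname{av}a_h(q_h)\le F(q)-\underline f+2G\qquad\forall q.\tag{1.4}$$

LEMMA 1.2. *If $G\ge\varepsilon$, then $\ell_h$ and $\psi_h(y)=\ell_h(y,f_h(y))$ are $(2c_h/\varepsilon)$-Lipschitz, and $c_h/2\le a_h\le14c_h/\varepsilon$ on $Q_h+sB$.*

*Proof.* Let $u$ be a unit vector with $z_hu=\|z_h\|$. By (C3),

$$0\le\psi_h(\bar x_h+u)\le\ell_h(\bar p_h)+1-\|z_h\|.$$

Both Lipschitz constants are therefore at most $1+\|z_h\|\le2+\ell_h(\bar p_h)\le2c_h/\varepsilon$. The lower bound on $a_h$ follows from $a_h\ge c_h$ on $Q_h$. The upper bound follows from $a_h(p_h^\circ)\le2c_h$ and $Q_h+sB\subseteq p_h^\circ+6B$. □

## 2. The stabilizing term

We need two known facts.

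(2.i) Let $m$ be a positive multiple of Lebesgue measure on a body $S$, and let $\phi(w)=\sup_\lambda\{-\lambda(w)-\ln\int_S\exp(-\lambda)\,dm\}$, with $\lambda$ affine. Then $\operatorname{dom}\phi=\operatorname{int}S$, and $\phi$ is differentiable there. For $w\in\operatorname{int}S$ the supremum is attained, and the probability measure proportional to $\exp(-\lambda)\,dm$, for an optimal $\lambda$, has barycenter $w$. The function $\phi$ is the *entropic barrier* [BE15].

(2.ii) Let a log-concave probability measure have barycenter $p$ and covariance matrix $V$. A closed halfspace containing a point $q$ has measure at least $\exp(-1)-\|V^{-1/2}(q-p)\|$. This is a form of Grünbaum's inequality; see [LV07] and [DJL22, Theorem 2.14].

Fix a *reference body* $S_0\subseteq6B\subset\mathbb R^d$ and an affine function $a$ with

$$a_0:=\min_{S_0}a>0,\qquad \max_{S_0}a\le28a_0/\varepsilon.$$

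Let $m$ be the probability measure on $S_0$ with density proportional to $a^{-(d+1)}$. For a body $S\subseteq S_0$, define

$$Z_S(\lambda)=a_0\int_S\exp\Big(-\frac{\lambda(q)}{a(q)}\Big)dm(q),\qquad D_{S,a}(p)=a_0+\sup_{\lambda\ \mathrm{affine}}\{-\lambda(p)-Z_S(\lambda)\}.\tag{2.1}$$

The stabilizing term $D_{S,a}$ is thus specified through its conjugate, which is an exponential penalty for the dual constraint "$\lambda\ge0$ on $S$."

LEMMA 2.1. *The function $D_{S,a}$ is closed, convex and nonnegative. Its domain is $\operatorname{int}S$, where it is differentiable and the supremum is attained by some $\lambda_p$. For $p\in\operatorname{int}S$, let $\nu_p$ be the probability measure on $S$ proportional to $\exp(-\lambda_p/a)\,dm$, and let $S'\subseteq S$ be a body. Then:*

(i) *if $p+sB\subseteq S$, then $D_{S,a}(p)\le La(p)$;*

(ii) *$D_{S',a}(q)\ge D_{S,a}(p)+\nabla D_{S,a}(p)(q-p)+a(p)\,\nu_p(S\setminus S')$ for all points $q$;*

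(iii) *if $p\notin S'$, then $\nu_p(S\setminus S')\ge1/4$.*

*Proof.* The function is a supremum of affine functions, and $\lambda=0$ shows that it is nonnegative. By separation it is infinite outside $S$.

The projective map $\Gamma(q)=q/a(q)$ sends $S$ to a body in the hyperplane $\{a=1\}$ of $\mathbb R^{d+1}$. It sends $m$ to a multiple of Lebesgue measure, because the cone with apex 0 and base $\Gamma(A)$ has volume $(d+1)^{-1}\int_Aa^{-(d+1)}$ for Borel sets $A\subseteq S_0$. Replace $\lambda$ by $\lambda+ta$ in (2.1) and optimize over $t\in\mathbb R$. This gives

$$D_{S,a}(p)=a_0+a(p)\big[\phi(\Gamma(p))+\ln(a(p)/a_0)-1\big],$$

where $\phi$ is the entropic barrier of $\Gamma(S)$. The opening claims now follow from (2.i). The same computation shows that $Z_S(\lambda_p)=a(p)$, and that the image of $\nu_p$ under $\Gamma$ is log-concave with barycenter $\Gamma(p)$.

(i) Let $\rho$ be the density, with respect to $m$, of the uniform distribution on $p+sB$. Then

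$$a\rho/a_0\le(28/\varepsilon)^{d+2}(6/s)^d\le\exp(L).$$

Integrate the inequality $tu-a_0\exp(t)\le u\ln(u/a_0)-u$ over $S$, with $t=-\lambda/a$ and $u=a\rho$. The result is $-\lambda(p)-Z_S(\lambda)\le(L-1)a(p)$. Finally, $a_0\le a(p)$.

(ii) Use $\lambda_p$ in the supremum defining $D_{S',a}(q)$. We have $\nabla D_{S,a}(p)(q-p)=\lambda_p(p)-\lambda_p(q)$ and $Z_S(\lambda_p)-Z_{S'}(\lambda_p)=a(p)\nu_p(S\setminus S')$.

(iii) Separate $\Gamma(p)$ strictly from $\Gamma(S')$ and apply (2.ii). □

When $a\equiv1$, the measure $\nu_p$ has barycenter $p$ and Lebesgue density proportional to $\exp(-\xi)$ on $S$, where

$$\xi(q)=-\nabla D_{S,1}(p)(q-p).$$

Let $V$ be its covariance matrix. The *test points* of $p$ are the $2d$ points obtained by adding to $p$, or subtracting from it, one column of $V^{1/2}/10$.

LEMMA 2.2. *Let $a\equiv1$, $p\in\operatorname{int}S$ and $q\in S$.*

(i) *If a body $S'\subseteq S$ omits a test point, then $\nu_p(S\setminus S')\ge1/4$.*

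(ii) *$\xi(q)\ge-d$.*

(iii) *If all test points are $\succeq0$, then $p\pm tq\succeq0$ for $0\le t\le1/[120\sqrt d\,(\xi(q)+2d)]$.*

*Proof.* Part (i) follows from (2.ii), since $\exp(-1)-1/10>1/4$.

For $t\in[0,1)$ the map $H_t(u)=(1-t)u+tq$ sends $S$ into itself, so

$$\int_S\exp(-\xi(u))\,du\ge(1-t)^d\int_S\exp\big(-(1-t)\xi(u)-t\xi(q)\big)\,du.$$

Equality holds at $t=0$. Differentiating there and using $\int\xi\,d\nu_p=0$ proves (ii).

For (iii), we first show that

$$R:=\|V^{-1/2}(q-p)\|\le6(\xi(q)+2d).\tag{2.2}$$

Let $\chi$ be an affine function with mean 0 and variance 1 under $\nu_p$, and with $\chi(q)=R$. Take $t_0=1/[2(\xi(q)+2d)]\le1/(2d)$. The Jacobian of $H_{t_0}$ is at least $1/2$, and by (ii) this map increases $\xi$ by at most $1/2$. By (2.ii), the image of $S\cap\{\chi\ge0\}$ thus has measure at least $\exp(-3/2)/2>1/9$. On this image $\chi\ge t_0R$. Chebyshev's inequality gives $t_0R\le3$, which is (2.2).

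The convex hull of the test points contains every $p+w$ with $\|V^{-1/2}w\|\le1/(10\sqrt d)$. Hence $p\succeq0$, and $p\pm2t(q-p)\succeq0$ for $t$ as in (iii). Adding $(1\pm2t)p\succeq0$ gives $2(p\pm tq)\succeq0$. □

## 3. Enriching the bundles

Fix a state of level $G\ge\varepsilon$. In this section we drop the index $h$. A block is called *$\eta$-accurate* if every $p\in Q$ satisfies

$$p+\bar p+\kappa a(p)e+(\eta a(p)/\mu)\,\bar p\succeq0,\tag{3.1}$$

$$p+\bar p+\kappa a(p)e+\eta e\succeq0.\tag{3.2}$$

These are two ways of repairing an error of the model: mixing in more of the current point, or raising the function value. By (C4) and (1.1), every block is 6-accurate, and this suffices for (0.2).

For (0.3) we need a small $\eta$. Uniform approximation of a convex function of $r$ variables can require about $\eta^{-r/2}$ cuts. The terms $\kappa a(p)e$ and $\bar p$ each save one dimension. The first lets us treat only a few level sets, and the second only a few hyperplane sections of each.

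LEMMA 3.1. *Let $r\ge2$, let $Y\subseteq\sqrt rB$ be a cube in $\mathbb R^{r-1}$, and let $g$ be convex and $M$-Lipschitz on $\mathbb R^{r-1}$. Let $\alpha\in\mathbb R$, $\delta>0$ and $\omega\in(0,1]$. With $O_r(\omega^{-(r-2)/2}\ln((2+M/\delta)/\omega))$ evaluations one can build a cutting plane model $\hat g$ with the following property: every $u\in Y$ with $\hat g(u)\le\alpha$ is within distance $\omega$ of a point of $U=\{u'\in Y:g(u')\le\alpha+\delta\}$.*

*Proof.* Take a $(\sqrt\omega/2)$-net of the sphere of radius $2\sqrt r$ about the origin, with $O_r(\omega^{-(r-2)/2})$ points. For each net point $b$, apply the center of gravity method on $Y$ to

$$g_b(u)=\|u-b\|+(4\sqrt r/\delta)\max\{0,g(u)-\alpha\}.$$

For a convex function of variation at most $\Delta$ on $Y$, this method attains accuracy $\omega/2$ in $O(r\ln(2+\Delta/\omega))$ evaluations [Bu15, Theorem 2.1]. We take $\Delta=2\sqrt r(1+4\sqrt rM/\delta)$, and let $u_b$ be the best point found.

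Let $\hat g$ consist of all the cuts obtained. The function defined like $g_b$, with $\hat g$ in place of $g$, also has variation at most $\Delta$ and is consistent with all the answers. So $u_b$ is $(\omega/2)$-optimal for it too. If $u\in Y$ and $\hat g(u)\le\alpha$, it follows that

$$g_b(u_b)\le\|u-b\|+\omega/2\le4\sqrt r.$$

Hence $u_b\in U$ and $\operatorname{dist}(b,U)\le\|u-b\|+\omega/2$, for every $b$.

Suppose that $u\notin U$. Let $u'$ be its projection on $U$, and let $n=(u-u')/\|u-u'\|$. The ray from $u$ in direction $n$ meets the sphere at distance at least 1 from $u$. Let $b$ be a net point within $\sqrt\omega/2$ of the intersection. Then $t=n(b-u)\ge1/2$ and $\|b-u\|\le(t^2+\omega/4)^{1/2}\le t+\omega/4$. On the other hand, $\operatorname{dist}(b,U)\ge n(b-u')=t+\|u-u'\|$. Therefore $\|u-u'\|\le\omega$. □

LEMMA 3.2. *If $r\ge2$ and $0<\eta\le\kappa$, then $O_r(\eta^{-(r-2)/2}\ln^3(2/(\varepsilon\eta)))$ calls suffice to make all the blocks $\eta$-accurate.*

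*Proof.* The blocks are processed simultaneously, so consider one of them. For $A=2^jc$ with $1\le j\le\lceil\log_2(28/\varepsilon)\rceil$, define

$$Q_A=\{q\in Q:\ell(q)\le A\},\qquad W_A=\operatorname{conv}\{\pm(q-p^\circ):q\in Q_A\}.$$

Since $\ell(p^\circ)<A$, the projection $W'_A$ of $W_A$ on the $y$-space is a symmetric body. It is contained in $3B$. By John's theorem there is an invertible linear map $E_A$ with $W_A'\subseteq E_AB\subseteq\sqrt r\,W'_A$. In particular, $\|E_A\|\le3\sqrt r$.

Set $\delta=\kappa A/16$, $\omega=\eta/(24\sqrt r)$ and $I=\lceil\log_2(6r/(\kappa\varepsilon))\rceil$. Evaluate the component at $\bar x$. Then apply Lemma 3.1 to $g(u)=\psi(\bar x+E_Au)$ for every $A$, every $\alpha\in\{0,\delta,2\delta,\dots,A\}$, and every facet of the cubes $\{\|u\|_\infty\le2^{-l}\}$ with $0\le l\le I$. By Lemma 1.2, $M/\delta=O_r(1/\varepsilon)$, so the number of calls is as stated. Let $Q'\subseteq Q$ be the resulting set.

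Take $p=(y,v)\in Q'$ and choose $A$ with $A/2\le a(p)<A$. Then $p\in Q_A$, so $y=\bar x+E_Au$ with $\|u\|\le1$. If $\|u\|_\infty<2^{-I}$, then $\|y-\bar x\|\le\kappa\varepsilon/2$. The cut at $\bar x$ gives $p+\kappa\varepsilon e\succeq0$, which implies (3.1) and (3.2).

Otherwise, there is $t\in[0,1]$ such that $u/(1+t)$ lies on one of the facets. Put

$$p'=(y',v')=(p+tp^\circ)/(1+t)\in Q'\cap Q_A,$$

and choose $\alpha$ with $\ell(p')\le\alpha\le\ell(p')+\delta$. Since $p'$ satisfies all the cuts, $\hat g(u/(1+t))\le\ell(p')\le\alpha$. Lemma 3.1 provides $y''\in y'+\omega\sqrt r\,W'_A$ with $\psi(y'')\le\ell(p')+2\delta$.

Choose $w\in\omega\sqrt r\,W_A$ with $y$-component $y''-y'$. Then $|\ell(p'+w)-\ell(p')|\le\omega\sqrt rA\le\delta$. The coefficient of $v$ in $\ell$ is 1, so $p'+w+3\delta e\succeq0$. Multiply by $1+t$, and use $tp^\circ\preceq\bar p$ and $6\delta\le\kappa a(p)$, to obtain

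$$p+\bar p+\kappa a(p)e+(1+t)w\succeq0.$$

By (1.1), $(1+t)w\preceq24\omega\sqrt r\,e=\eta e$, which gives (3.2). By (C4), $\pm q\preceq(A/\mu)\bar p$ for all $q\in Q_A$, including $p^\circ$. Hence $(1+t)w\preceq4\omega\sqrt r(A/\mu)\bar p\preceq(\eta a(p)/\mu)\bar p$, which gives (3.1). □

## 4. The bundle algorithm

The algorithm has two variants. The *plain* variant has $\eta=6$. The *enriched* variant, defined for $r\ge2$, has $\eta=\kappa\varepsilon^{1/r}$. In both, a serious step (SS) follows a sequence of $T$ null steps (NS), where

$$J=\lceil2L/\theta\rceil,\qquad T=\Big\lceil\max\Big\{2J,\ \frac\eta{\kappa\sigma}\sqrt{\frac{2J}{\theta\varepsilon}}\Big\}\Big\rceil.\tag{4.1}$$

```
call the oracle at 0 and build the state of level G = 14;
while (G > ε)
    if (enriched variant) apply Lemma 3.2;
    set τ_h = σG for all h;
    for i = 1, ..., T                                   // null steps
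        solve the master problem (4.2);
        evaluate the components and add the cuts;
        update the parameters τ_h by (4.4);
    replace the state by (4.5) and set G = 3G/4;        // serious step
return x̄;
```

FIG. 1. *The disaggregated bundle algorithm.*

**4.1. Null steps.** During a sequence of NS, the quantities $\bar p_h$, $\ell_h$, $a_h$, $\underline f$ and $G$ are fixed. Let $Q^i_h$ and $\tau_h^i$ be the set and the parameter of block $h$ at the beginning of step $i$. The *stabilized master problem* is

$$\Phi_i=\min_p\Big\{F(p)+\operatorname{av}R^i_h(p_h)\Big\},\qquad R_h^i=\sigma D_{Q^i_h+sB,\,a_h}+\tau^i_hD_{Q^i_h,\,1}.\tag{4.2}$$

The reference bodies of the two terms are $Q_h^1+sB$ and $Q_h^1$. They are admissible by Lemma 1.2. The objective of (4.2) is closed and has a bounded domain, which is nonempty by the proof of Lemma 5.2. So there is an optimal solution $p^i$.

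Put $\lambda^i_h(q)=-\nabla R^i_h(p^i_h)(q-p^i_h)$. The optimality condition is

$$F(q)\ge F(p^i)+\operatorname{av}\lambda_h^i(q_h)\qquad\forall q.\tag{4.3}$$

Varying a single $v_h$ in (4.3) shows that the coefficient of $v$ in $\lambda_h^i$ is 1.

With $2d+1$ calls, each $f_h$ is evaluated at the $y$-components of $p_h^i$ and of its test points, the latter taken for $S=Q_h^i$. For block $h$, step $i$ is called

- a *miss* if some test point lies outside $\operatorname{epi}f_h$;
- an *error* if $p_h^i+2se$ lies outside $\operatorname{epi}f_h$.

Every error is a miss, because $p_h^i$ is the average of its test points. The parameters are updated by

$$\tau_h^{i+1}=\tau_h^i+\theta\gamma_h^i,\qquad\gamma_h^i=\tau_h^i\,\mathbf 1[\text{miss}]+\sigma a_h(p_h^i)\,\mathbf 1[\text{error}].\tag{4.4}$$

**4.2. Serious steps.** Let $b_h$ be the sum of $a_h(p_h^i)$ over the errors of block $h$. A block is *exceptional* if it had more than $J$ misses. It is *heavy* if it is not exceptional and $\eta b_h>\mu T$. Set $\rho_h=30$ for the exceptional blocks, and

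$$\rho_h=2s+\frac\kappa T\sum_{i=1}^Ta_h(p_h^i)+\frac{\eta J}T\,\mathbf 1[h\text{ heavy}]$$

for the others. Let $g_h^i=\lambda_h^i+\kappa a_h+L\tau_h^i$ and $\bar F=\frac1T\sum_iF(p^i)$. The new state consists of the sets $Q_h^{T+1}$ and

$$\begin{aligned}\bar p_h^+&=\frac13\Big(2\bar p_h+\frac1T\sum_ip_h^i+\rho_he\Big),\\ \ell_h^+&=\frac1{1+\kappa}\Big(\frac1T\sum_ig_h^i+\mathbf 1[h\text{ exceptional}]\Big),\\ \underline f^+&=\frac{\bar F+\kappa\underline f-5\kappa G}{1+\kappa}.\end{aligned}\tag{4.5}$$

The coefficient of $v$ in $\ell_h^+$ is again 1.

## 5. Sequences of NS (1st level)

In this section and the next, the sequence of NS starts from a state of level $G\in(\varepsilon,14]$ in which all the blocks are $\eta$-accurate. We first show that each increase of the parameters is paid for by an increase of the value of the master problem.

LEMMA 5.1. *$\Phi_{i+1}\ge\Phi_i+\frac14\operatorname{av}\gamma_h^i$ for $1\le i\le T$.*

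*Proof.* After a miss, $Q_h^{i+1}$ omits a test point. After an error, $p_h^i\notin Q_h^{i+1}+sB$, because $p_h^i$ violates a cut of slope at most 1 by more than $2s$. Apply Lemma 2.1(ii) to both terms of $R_h^i$, together with Lemmas 2.1(iii) and 2.2(i). Since $\tau_h^{i+1}\ge\tau_h^i$ and the terms are nonnegative,

$$R_h^{i+1}(q)\ge R_h^i(p_h^i)-\lambda_h^i(q)+\gamma_h^i/4\qquad\forall q.$$

Average over $h$ and add (4.3). □

LEMMA 5.2. *We have $\operatorname{av}\tau_h^{T+1}\le2\sigma G$. Moreover, $F(p^i)\ge\underline f$ and $\operatorname{av}a_h(p_h^i)\le4G$ for $1\le i\le T$.*

*Proof.* Let $x^*$ solve (0.1), and put $p_h^*=(x_h^*,f_h(x_h^*)+2s)$. Then $p_h^*+sB\subseteq Q^0\cap\operatorname{epi}f_h\subseteq Q_h^i$. By (1.3), $F(p^*)\le\underline f+(1+\kappa)G$, so (1.4) gives $\operatorname{av}a_h(p_h^*)\le4G$. Using $p^*$ in (4.2) and applying Lemma 2.1(i), we find

$$\Phi_i\le\underline f+(1+5\kappa)G+L\operatorname{av}\tau_h^i\qquad(1\le i\le T+1).\tag{5.1}$$

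By (C2) and (C3), $\Phi_i\ge F(p^i)\ge\underline f$.

Write $\bar\tau=\operatorname{av}\tau_h^{T+1}$. From (4.4), Lemma 5.1 and (5.1),

$$\bar\tau-\sigma G\le4\theta(\Phi_{T+1}-\Phi_1)\le4\theta(2G+L\bar\tau)=\frac{\sigma G}2+\frac{\kappa\bar\tau}4.$$

Hence $\bar\tau\le2\sigma G$. Now (5.1) gives $F(p^i)\le\underline f+2G$, and (1.4) finishes the proof. □

The next lemma is where the factor $1/T$ appears twice.

LEMMA 5.3. *The exceptional blocks have weight at most $\kappa\varepsilon/30$, and $\operatorname{av}\rho_h\le7\kappa G$.*

*Proof.* An exceptional block has $\tau_h^{T+1}\ge\sigma G(1+\theta)^J\ge\sigma G\exp(L)$. By Lemma 5.2 and Markov's inequality, these blocks have weight at most $2\exp(-L)\le\kappa\varepsilon/30$.

By (4.4), $\theta\sigma b_h\le\tau_h^{T+1}$, so $\operatorname{av}b_h\le2G/\theta$. The heavy blocks therefore have weight at most $2\eta G/(\theta\mu T)$. By (4.1),

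$$\frac{\eta J}T\operatorname{av}\mathbf 1[h\text{ heavy}]\le\frac{2\eta^2J}{\theta\kappa\sigma^2T^2}\le\kappa\varepsilon.$$

Adding the four contributions gives $\operatorname{av}\rho_h\le\kappa\varepsilon+2s+4\kappa G+\kappa\varepsilon\le7\kappa G$. □

## 6. Sequences of SS (2nd level)

Let $N_h$ be the set of steps that were not misses for block $h$. If $h$ is not exceptional, then $|N_h|\ge T/2$.

LEMMA 6.1. *If $h$ is not exceptional, then $3T\bar p_h^+\succeq\sum_{i\in N_h}p_h^i\succeq0$. If $h$ is exceptional, then $\bar p_h^+-8e\succeq0$.*

*Proof.* The second claim follows from $\rho_h=30$ and $p_h^i+6e\succeq0$.

For the first claim, $p_h^i\succeq0$ when $i\in N_h$. It remains to show that

$$\sum_{i\notin N_h}p_h^i+2T\bar p_h+T\rho_he\succeq0.$$

A miss that is not an error satisfies $p_h^i+2se\succeq0$. There are at most $J$ errors. If the block is not heavy, sum (3.1) over them; the total coefficient of $\bar p_h$ is at most $J+\eta b_h/\mu\le2T$. If the block is heavy, sum (3.2) instead. In both cases the total coefficient of $e$ is at most $T\rho_h$. □

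THEOREM 6.2. *The formulae (4.5) define a state of level $3G/4$.*

*Proof.* (C1). Lemma 6.1 gives $\bar p_h^+\succeq0$. Let $\Delta=\bar F-\underline f$, which is nonnegative by Lemma 5.2. By convexity and Lemma 5.3,

$$F(\bar p^+)\le\underline f+\frac{2G+\Delta+7\kappa G}3.$$

Also,

$$\underline f^+=\underline f+\frac{\Delta-5\kappa G}{1+\kappa}\ge\underline f+\frac\Delta3-5\kappa G.$$

The difference is at most $(2+22\kappa)G/3<3G/4$.

(C2). Average (4.3) over $i$ and add $\kappa$ times (1.4). This gives

$$(1+\kappa)F(q)\ge\bar F+\kappa\underline f-2\kappa G+\frac1T\sum_i\operatorname{av}(\lambda_h^i+\kappa a_h)(q_h).$$

Now use $L\operatorname{av}\tau_h^i\le2\kappa G$ and $\operatorname{av}\mathbf 1[h\text{ exceptional}]\le\kappa G$.

(C3). Let $q\in Q_h^{T+1}\subseteq Q_h^i$, and write $D=D_{Q_h^i+sB,a_h}$. By convexity and Lemma 2.1(i),

$$\nabla D(p_h^i)(q-p_h^i)\le D(q)\le La_h(q).$$

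Let $\xi_h^i$ be the function $\xi$ of Lemma 2.2 for $S=Q_h^i$ and $p=p_h^i$. Then $\lambda_h^i(q)\ge-\kappa a_h(q)+\tau_h^i\xi_h^i(q)$. Since $L\ge2d$, Lemma 2.2(ii) gives

$$g_h^i(q)\ge\tau_h^i(\xi_h^i(q)+2d)\ge\sigma G(\xi_h^i(q)+2d)>0.\tag{6.1}$$

(C4). Let $q\in Q_h^{T+1}$. Since $\bar p^+_h\succeq0$, it suffices to prove (C4) with a constant at least as large as the old $\mu$.

If $h$ is exceptional, then $\bar p_h^+\pm q\succeq0$ by Lemma 6.1 and (1.2). As $\ell_h^+(q)\ge1/2\ge\mu$, the claim follows.

Otherwise, put $\mu_0=\sigma G/(120\sqrt d)$. By (6.1) and Lemma 2.2(iii),

$$p_h^i\pm\frac{\mu_0}{g_h^i(q)}\,q\succeq0\qquad\forall i\in N_h.$$

By the Cauchy–Schwarz inequality,

$$\sum_{i\in N_h}\frac1{g_h^i(q)}\ge\frac{(T/2)^2}{T(1+\kappa)\ell_h^+(q)}\ge\frac T{8\ell_h^+(q)}.$$

Summing over $N_h$ and applying Lemma 6.1 yields $\ell_h^+(q)\bar p_h^+\pm(\mu_0/24)q\succeq0$. Finally, $\mu_0/24\ge\sigma G/(10^4L)=\mu$. □

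THEOREM 6.3. *Let $\varepsilon\in(0,1]$. For every instance of (0.1), the algorithm of Figure 1 returns $\bar x$ and $\underline f$ with $\underline f\le v(\Pi)\le f(\bar x)\le\underline f+\varepsilon$. Independently of $k$, $\pi$ and $f_0$, the number of calls is*

(i) *$O((r\ln(2/\varepsilon))^{7/2}\varepsilon^{-1/2})$ for the plain variant;*

(ii) *$O_r(\varepsilon^{-(1/2-1/r)}\ln^4(2/\varepsilon))$ for the enriched variant, when $r\ge2$.*

*Proof.* By Theorem 6.2 and (1.3), the algorithm is correct and performs $O(\ln(2/\varepsilon))$ SS. Each sequence of NS makes $(2d+1)T$ calls, and $T=O(L^2+\eta L^{5/2}\varepsilon^{-1/2})$. This proves (i). For $\eta=\kappa\varepsilon^{1/r}$, both $\eta\varepsilon^{-1/2}$ and $\eta^{-(r-2)/2}$ are $O_r(\varepsilon^{-(1/2-1/r)})$. Hence (ii) follows from Lemma 3.2. □

The case $r=1$ reduces to $r=2$ by adding a dummy variable. So $O(\ln^4(2/\varepsilon))$ calls suffice whenever $r\le2$.

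## 7. The lower bound

The notation of this section is independent of sections 1–6. We allow a stronger oracle. In each call, each block may be asked either for a value and a subgradient, or for the exact proximal point $\arg\min_{y'}\{f_h(y')+\|y'-y\|^2/(2\lambda)\}$, with $y$ and $\lambda>0$ chosen by the algorithm. As usual, the choice among subgradients is part of the instance.

THEOREM 7.1. *For each $r\ge3$ there is $c_r>0$ such that the following holds for all sufficiently small $\varepsilon$. There are $k=O_r(\varepsilon^{-3/2})$ and a polytope $X$ such that, if $\pi_h=1/k$ and $f_0$ is the indicator function of $X$, then every randomized algorithm making at most $c_r\varepsilon^{-(1/2-1/r)}$ calls finds an $\varepsilon$-optimal point with probability at most $1/10$ on some instance of (0.1).*

In the construction, each component stores many bits, of which an evaluation reads only one. The bits encode a chain of pointers, and solving the problem requires finding the end of the chain.

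**7.1. The components.** Let $P$ be a large integer. The unit sphere of $\mathbb R^{r-1}$ contains vectors $n_{1,0},\dots,n_{P,0}$ at pairwise angles at least $5w$, where $w=c\,P^{-1/(r-2)}\le1/2$ and $c>0$ depends only on $r$. Choose a unit vector $n_{i,1}$ at angle exactly $w$ from $n_{i,0}$. Let $S_i$ be the set of nonzero vectors at angle at most $2w$ from $n_{i,0}$. These *sectors* are pairwise disjoint.

For $b\in\{0,1\}^P$ and $(t,y)\in\mathbb R\times\mathbb R^{r-1}$, define

$$\Lambda_i^b(t,y)=\frac12\Big(\frac{n_{i,1-b_i}\,y}{\cos w}-t\Big),\qquad f^b(t,y)=\max\Big\{0,\ \frac{\|y\|-t}2,\ \max_i\Lambda_i^b(t,y)\Big\}.$$

The function $f^b$ is convex, nonnegative and 1-Lipschitz. It vanishes at 0 and at the points $(1,n_{i,b_i})/2$. For a unit vector $n$,

$$\Lambda_i^b\big((1,n)/2\big)\ \begin{cases}=0&\text{if }n=n_{i,b_i},\\ \ge w^2/8&\text{if }n=n_{i,1-b_i},\\ \ge-1&\text{always.}\end{cases}\tag{7.1}$$

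LEMMA 7.2. *There is an oracle for $f^b$ whose answer depends on at most one bit of $b$. The index of that bit is determined by the query.*

*Proof.* The term $\Lambda_i^b$ can exceed $(\|y\|-t)/2$ only if $y\in S_i$. Given a query at $(t,y)$, obtain $\tilde f\le f^b$ by deleting all the terms $\Lambda_i^b$ with $y\notin S_i$. The function $\tilde f$ depends on at most one bit and agrees with $f^b$ at $(t,y)$. Its subgradient of least norm there is therefore a valid answer.

Let $(t',y')$ be the proximal point of $\tilde f$ for this query. Suppose that $y'$ lies in a sector not containing $y$. Near $(t',y')$, the function $\tilde f$ is then the maximum of its first two terms. The optimality condition makes $y$ a positive multiple of $y'$, a contradiction. Hence $\tilde f=f^b$ at $(t',y')$, and this point is also the proximal point of $f^b$. □

**7.2. The coupling.** Choose a prime $q$ with $160P/w^2\le q\le320P/w^2$. The *nodes* are the $N=Pq$ pairs $(i,\zeta)\in\{1,\dots,P\}\times\mathbb F_q$.

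LEMMA 7.3. *For large $q$ there are sets $\mathcal C_u\subseteq\{0,1\}^q$, one for each node $u$, such that*

(i) *any set of at most $q/10$ coordinates of a uniformly random word of $\mathcal C_u$ is uniformly distributed;*

(ii) *words from different sets differ in more than $q/10$ coordinates.*

*Proof.* A Hamming ball of radius $q/10$ contains at most $2^{0.47q}$ words. Let $\mathcal C$ be the row space of a random binary $\lceil q/2\rceil\times q$ matrix. A given nonzero word is orthogonal to $\mathcal C$ with probability at most $2^{-q/2}$. So for some choice of $\mathcal C$, no nonzero word of weight at most $q/10$ is orthogonal to it. Every coset of this $\mathcal C$ satisfies (i).

Choose the cosets greedily so that (ii) holds. Each chosen coset excludes at most $2^{0.97q+1}$ representatives. Since $N\le q^2$, we can choose $N$ of them. □

The blocks are the triples $(j,\alpha,\gamma)\in\{1,\dots,P\}\times\mathbb F_q^2$, so $k=Pq^2$. We call $j$ the *layer* of the block. Each block has its own string $b\in\{0,1\}^P$ and the component $f^b$.

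Block $(j,\alpha,\gamma)$ is *incident* to node $(i,\zeta)$ if $\zeta=\alpha+\gamma i$. In each layer, a node is incident to $q$ blocks, indexed by $\gamma$, and two distinct nodes share at most one block. The *word* of node $(i,\zeta)$ in layer $j$ consists of the $i$th bits of its $q$ incident blocks in that layer. Every bit of the instance belongs to exactly one word.

A *route* consists of nodes $u_1,\dots,u_{P+1}$, with $u_1$ a fixed node, and of words $c_j\in\mathcal C_{u_{j+1}}$ for $1\le j\le P$. It defines a point $x$ as follows. If $h=(j,\alpha,\gamma)$ is incident to $u_j=(i,\zeta)$, then $x_h=(1,n_{i,c_j(\gamma)})/2$. Otherwise $x_h=0$. Let $X$ be the convex hull of the points of all routes. It does not depend on the bits.

To generate a random instance, draw independent uniform permutations $\varphi_1,\dots,\varphi_P$ of the nodes. Then draw the word of each node $u$ in each layer $j$ independently and uniformly from $\mathcal C_{\varphi_j(u)}$. The *true nodes* are $u_1^*=u_1$ and $u_{j+1}^*=\varphi_j(u_j^*)$. The route formed by the true nodes and their words has $f=0$, so $v(\Pi)=0$.

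LEMMA 7.4. *Let $f(x)<w^2/(320Pq)$. In any representation of $x$ as a convex combination of routes, more than half of the weight is on routes that follow the true nodes.*

*Proof.* For each layer $j$ and each block of that layer incident to $u_j^*=(i,\zeta)$, take the linear minorant $\Lambda_i^b$ of its component. The sum $\Lambda$ of these minorants satisfies $\Lambda(x)\le kf(x)$.

Evaluate $\Lambda$ on a route by means of (7.1). A layer with $u_j=u_j^*$ contributes at least $w^2/8$ times the Hamming distance between $c_j$ and the word of $u_j^*$. A layer with $u_j\ne u_j^*$ contributes at least $-1$, because the two nodes share at most one block.

A route that follows the true nodes thus has $\Lambda\ge0$. Any other route has a layer with $u_j=u_j^*$ and $u_{j+1}\ne u_{j+1}^*$. By Lemma 7.3(ii), such a route has

$$\Lambda\ge qw^2/80-P\ge qw^2/160.$$

The claim follows, since $\Lambda(x)<qw^2/320$. □

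**7.3. Following the chain.**

*Proof of Theorem 7.1.* The threshold in Lemma 7.4 is at least $w^4/(320P)^2=\Omega_r(P^{-2r/(r-2)})$. We can therefore choose $P$ of order $\varepsilon^{-(1/2-1/r)}$ so that the threshold exceeds $\varepsilon$. Then $k=O_r(P^3w^{-4})=O_r(\varepsilon^{-3/2})$.

By Lemma 7.4, an $\varepsilon$-optimal point determines $u_{P+1}^*$. By averaging over the random choices of the algorithm, it suffices to prove the following: a deterministic algorithm making $R\le P/1000$ calls identifies $u_{P+1}^*$ with probability at most $1/10$ on the random instance.

A node becomes *open* in layer $j$ when more than $q/10$ bits of its word in that layer have been read. At the end of that call we reveal its whole word and its image under $\varphi_j$, which can only help the algorithm. By Lemma 7.2, the nodes opened by a call are determined by the preceding history. At most $Rq^2/(q/10)\le N/100$ nodes are ever opened in a layer.

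By Lemma 7.3(i), a history has the same probability under all choices of the permutations that agree with the revealed images. Given the history, the $\varphi_j$ are therefore independent and uniform subject to these images.

Say that layer $j\le P+1$ is *reached* if $u_1^*,\dots,u_{j-1}^*$ are open in their layers. This event is determined by the history. We claim that if $j$ is not reached, then every node $u$ satisfies

$$\Pr[u_j^*=u\mid\text{history}]\le\frac1{0.99N}.\tag{7.2}$$

Indeed, let $l<j$ be the first layer whose true node is not open, and condition also on all the permutations other than $\varphi_l$. Then $u_j^*=u$ for exactly one value of $\varphi_l(u_l^*)$, and this image is uniform on at least $0.99N$ nodes.

By (7.2), the probability that $u_j^*$ is opened in a call that starts with $j$ not reached is at most $(N/100)/(0.99N)=1/99$. Apart from such events, a call opens at most one true node. The expected number of open true nodes at the end is thus at most $R+P/99$.

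By Markov's inequality, layer $P+1$ is reached with probability at most $1/1000+1/99$. If it is not reached, (7.2) shows that the output is correct with conditional probability at most $1/(0.99N)$. The sum of the two bounds is below $1/10$. □

Letting $r$ grow shows that the exponent $1/2$ in (0.2) cannot be lowered, whatever dependence on $r$ is allowed.

## 8. Extensions

**8.1. Scaling and overlapping components.** Consider

$$\min_\xi\Big\{g(\xi)+\sum_hg_h(A_h\xi)\Big\},$$

where $g$ is known, closed, proper and convex with bounded domain. Suppose that $A_h$ has at most $r$ rows, that $g_h$ is convex and $M_h$-Lipschitz, and that $A_h(\operatorname{dom}g)$ lies in a ball of radius $R_h$, with $M_h$ and $R_h$ known.

Take $\min\{g(\xi):A_h\xi=x_h\ \forall h\}$ as the coupling term, translate and rescale each block, and let $\pi_h$ be proportional to $M_hR_h$. Theorem 6.3 then gives accuracy $\varepsilon\sum_hM_hR_h$, with a number of calls independent of the dimension of $\xi$ and of the matrices. It must be possible to evaluate the components at points that do not come from a common $\xi$.

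**8.2. Lagrangian relaxation.** Consider the penalized block-angular problem

$$\max_u\Big\{\sum_hc_h(u_h)-M\Big\|\sum_hA_h^{\mathsf T}u_h-b\Big\|_1:\ u_h\in U_h\Big\},$$

with $U_h\subset\mathbb R^r$ compact and convex and $c_h$ continuous and concave. Its dual has the form of section 8.1, with $g(\xi)=-b\xi$ on $\{\|\xi\|_\infty\le M\}$ and $g_h(y)=\max\{c_h(u)+yu:u\in U_h\}$. A call is one round of pricing, in which each block receives its own price vector.

By (C2) and (C3), the minimum of the final cutting plane model is at least $\underline f$. By minimax duality, the restricted Dantzig–Wolfe master problem over the generated columns therefore solves the penalized problem to the same accuracy.

## 9. Comparisons

**9.1. Other bundle and decomposition methods.** The analysis in [Fr02] covers disaggregated models and general stabilizing terms, but does not quantify the benefit of disaggregation. We adopt its view of a stabilizing term as the conjugate of a dual penalty. The term (2.1) lies outside the class studied there, because it changes with the bundle.

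The sum in (0.1) is 1-Lipschitz for the norm $(\operatorname{av}\|x_h\|^2)^{1/2}$, in which the domain has radius at most 1. In this setting, level and proximal bundle methods have bounds of order $\varepsilon^{-2}$ [LNN95, LM21, DG23]. This is optimal for unstructured functions in high dimension [NY83]. The faster rates in [LZ26] use smoothness assumptions that we do not make.

Primal-dual splitting needs $O(1/\varepsilon)$ proximal calls [CP11], and each can be approximated by running a cutting plane method inside every block. For $r\ge2$, this gives the smallest previous exponent that we know among bounds independent of $k$ and $f_0$. Theorem 6.3 lowers the exponent from 1 to $1/2-1/r$, and Theorem 7.1 shows that proximal calls cannot lower it further.

Approximating every component uniformly takes about $\varepsilon^{-r/2}$ calls [Du74, Ro92]. For $r=1$ and linear constraints, the method of [HS90] is logarithmic in $1/\varepsilon$, with a factor depending on the size and the subdeterminants of the constraint matrix.

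The closest work is that of Dong, Jiang, Lee, Padmanabhan and Ye [DJL22]. They minimize a sum of $k$ convex functions of $r$ coordinates each with $O(kr\ln(kr/\varepsilon))$ evaluations of single components, made one at a time. Interior point methods take about $\sqrt{kr}$ iterations, each requiring barrier computations in all the blocks [NN94]. These bounds grow with $k$. They are preferable when $\varepsilon$ is very small relative to $1/k$, and [DJL22] is preferable when total evaluations matter more than rounds.

**9.2. Sources of the techniques.** The use of the entropic barrier of an outer approximation together with Grünbaum's inequality comes from [DJL22]. Exponential penalties for block-angular problems appear in [GK95]. The update (4.4) is in the spirit of Clarkson's reweighting [Cl95]. The net in Lemma 3.1 is Dudley's [Du74]. Making constant progress from a coarse model of the residual problem is the principle of iterative refinement [AKPS19]. To our knowledge, the new elements are the blockwise invariant (C4), the projective weighting in (2.1), and the accounting of Lemma 5.3.

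The lower bounds for parallel convex optimization in [Ne94, DG20] hide information in high dimension, whereas our components have fixed dimension. Section 7 combines pointer chasing [NW93] with secret sharing by random codes [CCG07], of which Lemma 7.3 is a standard instance.

## 10. Conclusions

For sums of arbitrarily many Lipschitz convex functions of $r\ge2$ variables under a known convex coupling, the number of decomposition rounds has exponent exactly $1/2-1/r$ in $1/\varepsilon$. A disaggregated bundle method with an exponential dual penalty attains this exponent. Disaggregation thus reduces the worst-case exponent from 2 to less than $1/2$, and to 0 for blocks of at most two variables.

These results concern oracle calls only. The master problem (4.2) contains integrals in dimension $r+1$ and is assumed to be solved exactly, and we make no claim about running time. The sharp logarithmic factors and the best dependence on $r$ are not determined here. Neither is the complexity when all the trial points must satisfy the coupling constraints.
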